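# Why DDIM Approaches the Two-Mode Segment: A Short Proof by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Ashiq et al. (2026) base their account of DDIM hallucinations on one theorem: for a Gaussian mixture target, once two modes dominate, the trajectory approaches a thin tube around the segment between them at an exponential rate. We give a short, self-contained proof. The rescaled trajectory is a weighted average of its starting point and its past posterior means, so Jensen's inequality bounds its distance to the segment. Both estimates of the theorem follow, from the moment dominance begins and for arbitrary mixture weights. The argument also accounts for the time before dominance, which the original proof omits. A three-mode example shows that this period must affect the constant.

## 1 Introduction

Diffusion samplers sometimes return points that lie between modes of the target distribution. Aithal et al. (2024) identified this *mode interpolation* as a source of hallucinations. Ashiq et al. (2026) explain it for the deterministic DDIM sampler in two stages. The trajectory is first drawn to the segment joining two modes, and it may then stall near the midpoint. Their main theorem (Theorem 4.2 there) describes the first stage, and their analysis of the second builds on it.

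Their proof uses five lemmas. It splits the trajectory into components parallel and orthogonal to the segment and derives a perturbed equation for each. It then confines the parallel component and applies a Grönwall argument to the norm of the orthogonal one. This leads to our question:

> *Can the distance to the segment be bounded without decomposing the dynamics?*

It can, because a segment is convex. After rescaling, the current state is an average of the initial state and the posterior means seen so far. Under two-mode dominance those means are close to the segment, and Jensen's inequality transfers this to the average.

This paper makes two contributions:

1. We prove the theorem from one integral identity and one use of Jensen's inequality (Theorem 4.2). No coordinates, confinement lemma or differential inequality are needed. Appendix A.1 contains the entire proof.
2. We clarify the constants hidden in the original $\mathcal O(\cdot)$. In the deterministic estimate the constant must depend on the component variance (Proposition 4.4). In the probabilistic estimate it need not (Proposition 4.5). Neither proposition is used to prove the theorem.

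## 2 Problem Setting

**Notation**: We keep the symbols of Ashiq et al. (2026). The dimension is $\varpi$, the norm is Euclidean, and $\operatorname{dist}(x,S)=\inf_{y\in S}\|x-y\|$ is what they denote by $d_\perp(x,S)$. Sampling runs from $t=T$ down to $t=0$.

**Diffusion Models**: The target is $p_{\rm data}=\sum_{k=1}^N\pi_k\,\mathcal N(\mu^{(k)},\sigma^2I)$, with $\sigma>0$ and all $\pi_k>0$. Write

$$R:=\max_k\|\mu^{(k)}\|,\qquad D:=\max_{k,l}\|\mu^{(k)}-\mu^{(l)}\|\le 2R .$$

For a continuous schedule $\beta_t>0$, let $\bar\alpha_t=\exp(-\int_0^t\beta_s\,ds)$ and $\gamma=\bar\alpha_T$. The noised density is

$$p_t=\sum_k\pi_k\,\mathcal N(\mu_t^{(k)},\sigma_t^2I),\qquad \mu^{(k)}_t=\sqrt{\bar\alpha_t}\,\mu^{(k)},\qquad \sigma_t^2=\sigma^2\bar\alpha_t+1-\bar\alpha_t .$$

In continuous time, DDIM is the probability flow ODE (J. Song et al., 2021; Y. Song et al., 2021)

$$\dot x_t=-\tfrac12\beta_t\big(x_t+\nabla\log p_t(x_t)\big).\tag{1}$$

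Its drift has a bounded Jacobian, so each $x_T$ determines a unique trajectory.

Finally, set $\tilde\sigma_t:=\sigma_t/\sqrt{\bar\alpha_t}$ and $u(t):=\int_t^T\frac{\beta_s}{2\sigma_s^2}\,ds$. The function $u$ increases as $t$ decreases. Since $\tilde\sigma_t^2=\sigma^2-1+1/\bar\alpha_t$, we have $\frac{d}{dt}\log\tilde\sigma_t=\frac{\beta_t}{2\sigma_t^2}$, and hence

$$e^{u(t)}=\tilde\sigma_T/\tilde\sigma_t,\qquad \tilde\sigma_t\ge\tilde\sigma_0=\sigma.\tag{2}$$

## 3 Related Work

**Diffusion Trajectories**: The integral identity we use is variation of constants. For diffusion ODEs it is the data-prediction formula of Lu et al. (2022). Chen et al. (2023) point out its discrete counterpart: an Euler step is a convex combination of the current state and the denoiser output.

The closest geometric results are those of Wan et al. (2025). They prove attraction to the convex hull of the data, and to the hull of an isolated cluster, by showing that the denoiser lies in or near that hull. They control the derivative of the distance through an acute-angle condition. Their cluster result requires all other data to be more than two cluster diameters away, which fails for adjacent modes of a square grid. Cai et al. (2026) extend this picture to nonconvex clusters, guidance and Euler steps. The principle that a trajectory follows its denoiser toward a convex set therefore belongs to earlier work. We apply it in integrated form, so that one inequality covers the times both before and after dominance.

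**Hallucinations in Diffusion Models**: The dominance assumption, the theorem and its trapping corollary are due to Ashiq et al. (2026), and we know of no other proof of the theorem. We share with them the standard rescaling and the elementary bound on the responsibilities of distant modes. Both are derived again below.

## 4 DDIM Convergence to the Segment

We first state the hypothesis and the theorem, and then examine the constants.

**Assumption 4.1** (Two-Mode Dominance). There are $\tau_1\in[0,T]$, $\kappa>1$ and $i\ne j$ such that, for all $t\le\tau_1$ and $k\notin\{i,j\}$,

$$\|x_t-\mu_t^{(k)}\|^2\ \ge\ \min_{n\in\{i,j\}}\|x_t-\mu_t^{(n)}\|^2+2\sigma_t^2\kappa.\tag{3}$$

Define the tolerance, the extended segment and the distance to it by

$$\varepsilon:=\frac{e^{-\kappa}}{\min(\pi_i,\pi_j)},\qquad L_{t,\varepsilon}:=\big\{\mu_t^{(j)}+v(\mu_t^{(i)}-\mu_t^{(j)}):-\varepsilon\le v\le1+\varepsilon\big\},\qquad d_t:=\operatorname{dist}(x_t,L_{t,\varepsilon}).$$

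For equal weights, the setting of the original theorem, $\varepsilon=Ne^{-\kappa}$. In general $\varepsilon\le(\max_k\pi_k/\min_k\pi_k)\,Ne^{-\kappa}$.

**Theorem 4.2** (Convergence to the Tube). *Under Assumption 4.1, for every $t\in[0,\tau_1]$,*

$$\frac{d_t}{\sqrt{\bar\alpha_t}}\ \le\ \frac{d_T}{\sqrt\gamma}\,e^{-u(t)}+D\big(e^{u(\tau_1)}-1\big)e^{-u(t)}+D\varepsilon.\tag{4}$$

*Consequently, there is a constant $C$, depending only on $R$, $\sigma$ and $\gamma$, such that*

$$d_t\le C\big(d_T\,e^{-u(t)}+\varepsilon\big)\qquad\text{for all }t\in[0,\tau_1].\tag{5}$$

*If $x_T\sim\mathcal N(0,I)$ and $\phi\in(0,1)$, then with probability at least $1-e^{-\varpi\phi^2/8}$,*

$$d_t\le C\big(\sqrt{\varpi(1+\phi)}\,e^{-u(t)}+\varepsilon\big)\qquad\text{for all }t\in[0,\tau_1].\tag{6}$$

*Proof Sketch*: The point $x_t/\sqrt{\bar\alpha_t}$ is an average of the initial point, the posterior means before dominance, and the posterior means after it. The distances of these to the rescaled segment are at most $d_T/\sqrt\gamma$, $D$ and $D\varepsilon$. Jensen's inequality gives the three terms of (4). The middle term can be absorbed because $d_T$ and $\varepsilon$ cannot both be arbitrarily small. Appendix A.1 has the details.

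**Remark**: Estimates (5) and (6) are the two claims of Ashiq et al. (2026, Theorem 4.2), with their time $\tau\le\tau_1$ taken equal to $\tau_1$ and their failure probability halved. The event in (6) depends only on $\|x_T\|$. On it, the bound holds whenever Assumption 4.1 does, so $i,j,\kappa,\tau_1$ may depend on the trajectory.

As in the original proof, the pair $i,j$ is fixed over time. If it is allowed to vary, (5) and (6) still hold at each $t$ for the pair dominant at $t$. Indeed, our proof uses (3) only on $[t,\tau_1]$ and $C$ does not depend on $\tau_1$, so one may take $\tau_1=t$.

Starting the same average at a later point of the trajectory shows that the tube is never left.

**Corollary 4.3** (Trapping in the Tube). *Under Assumption 4.1, let $\zeta\ge D\varepsilon$. If $\operatorname{dist}(x_t,L_{t,0})\le\sqrt{\bar\alpha_t}\,\zeta$ holds at some $t=t_0\le\tau_1$, then it holds for all $t\le t_0$.*

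The original statement does not say what its $\mathcal O(\cdot)$ may depend on. Its proof displays only $\gamma^{-1/2}$ and distances between means. Estimate (4) gives constants of that kind:

$$d_t\le\gamma^{-1/2}d_T\,e^{-u(t)}+2D\varepsilon\qquad\text{whenever } t\le\tau_1\text{ and } e^{u(\tau_1)}-1\le\varepsilon e^{u(t)}.\tag{7}$$

The condition holds at all times if $\tau_1=T$. In general it holds once $u(t)\ge u(\tau_1)+\log(1/\varepsilon)$, although sampling may end before then.

The original proof has no counterpart of the middle term of (4). It integrates from time $T$ a differential inequality that was established only for $t\le\tau_1$ (Ashiq et al., 2026, Appendix H.1). The next result shows that this step cannot be repaired with the same constants.

**Proposition 4.4** (Dependence on $\sigma$ Is Necessary). *Fix a schedule, and take equally weighted means $(-1,0)$, $(1,0)$, $(0,3)$ in the plane. There is $c=c(\gamma)>0$ with the following property. For all sufficiently small $\sigma$, the trajectory from $x_T=0$ satisfies Assumption 4.1 for the first two modes, with $\kappa=1/(4\sigma^2)$ and some $\tau_1\in(0,T)$. Yet $d_T=0$ and $d_0\ge c\sigma$, however far the segment is extended.*

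*Proof Sketch*: The third mode pulls the trajectory off the segment early on, and the displacement then shrinks only in proportion to $\tilde\sigma_t$. See Appendix A.3.

**Discussion**: In this example, (5) at $t=0$ forces $C\ge\frac{c\sigma}{3}e^{1/(4\sigma^2)}$. Restricting to a shorter interval $[0,\tau)$ with $\tau>0$ does not help. Thus every valid constant in (5) is exponentially large in $1/\sigma^2$, as ours is. This obstruction disappears for a random starting point.

**Proposition 4.5** (Uniform Constant for a Random Start). *Suppose the weights are equal and $\sigma\le1$. Then (6) holds with probability at least $1-2e^{-\varpi\phi^2/8}$, with a constant depending only on $R$ and $\gamma$.*

*Proof Sketch*: With high probability the final sample is within $\mathcal O(\sigma\sqrt\varpi)$ of a mean. A quantity that is monotone along the flow carries this bound back to all $t\le\tau_1$. See Appendix A.4.

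## 5 Discussion

Attraction to the two-mode segment follows from averaging and convexity. The explicit bound (4) separates three sources of distance: the initial noise, the pull of the other modes before dominance, and their residual pull afterwards. The first two decay at the same rate $e^{-u(t)}$, and the third sets the width of the tube.

**Limitations and Future Work**: Since the constant in (5) is necessarily large, (4) is the bound to use quantitatively. Like the original theorem, ours concerns the exact score in continuous time and takes dominance as a hypothesis. We do not revisit the separate propositions of Ashiq et al. (2026) on motion along the segment. Estimating $\tau_1$ from the geometry of the means would turn (4) into an a priori bound.

## References

Aithal, S. K., Maini, P., Lipton, Z. C., and Kolter, J. Z. Understanding hallucinations in diffusion models through mode interpolation. *NeurIPS*, 2024.

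Ashiq, M. H., Arora, S., Harish, A. N., Kharbanda, I., Tseng, H. Y., and Chrysos, G. G. Why DDIM hallucinates more than DDPM: A theoretical analysis of reverse dynamics. *ICML*, 2026. arXiv:2605.06831.

Cai, J.-F., Su, Z., and Wang, C. Particle dynamics of flow matching and classifier-free guidance from a stagewise geometry perspective. arXiv:2609.06947, 2026.

Chen, D., Zhou, Z., Mei, J.-P., Shen, C., Chen, C., and Wang, C. A geometric perspective on diffusion models. arXiv:2305.19947, 2023.

Li, P. and Yau, S.-T. On the parabolic kernel of the Schrödinger operator. *Acta Mathematica*, 156, 1986.

Lu, C., Zhou, Y., Bao, F., Chen, J., Li, C., and Zhu, J. DPM-Solver++: Fast solver for guided sampling of diffusion probabilistic models. arXiv:2211.01095, 2022.

Song, J., Meng, C., and Ermon, S. Denoising diffusion implicit models. *ICLR*, 2021.

Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

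Wan, Z., Wang, Q., Mishne, G., and Wang, Y. Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730, 2025.

## A Proofs

### A.1 Proof of Theorem 4.2

Let $y_t:=x_t/\sqrt{\bar\alpha_t}$, $K:=L_{0,\varepsilon}$ and $h_t:=\operatorname{dist}(y_t,K)$. Since $L_{t,\varepsilon}=\sqrt{\bar\alpha_t}\,K$, we have $h_t=d_t/\sqrt{\bar\alpha_t}\ge d_t$. Define the responsibilities and the posterior mean by

$$r_k(t):=\frac{\pi_k\,\mathcal N(x_t;\mu_t^{(k)},\sigma_t^2I)}{p_t(x_t)},\qquad m_t:=\sum_k r_k(t)\,\mu^{(k)}.$$

**Proof of (4).** Differentiating $p_t$ gives $\nabla\log p_t(x_t)=\sqrt{\bar\alpha_t}\,(m_t-y_t)/\sigma_t^2$, so (1) becomes $\dot y_t=\dot u(t)(m_t-y_t)$. With $w_t:=-\frac{d}{dt}e^{u(t)}>0$, this says $\frac{d}{dt}(e^{u(t)}y_t)=-w_tm_t$. Since $u(T)=0$,

$$e^{u(t)}y_t=y_T+\int_t^Tw_s\,m_s\,ds,\qquad e^{u(t)}=1+\int_t^Tw_s\,ds.\tag{A.1}$$

Thus $y_t$ is a weighted average of $y_T$ and the points $m_s$.

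Let $q_s:=\sum_{k\notin\{i,j\}}r_k(s)\le1$. Reassigning this weight to $\mu^{(i)}$ moves $m_s$ by at most $Dq_s$ and puts it on the segment. Hence $\operatorname{dist}(m_s,K)\le Dq_s$. For $s\le\tau_1$, let $n\in\{i,j\}$ attain the minimum in (3). Then $r_k\le r_k/r_n\le(\pi_k/\pi_n)e^{-\kappa}$ for each $k\notin\{i,j\}$, so $q_s\le\varepsilon$.

The distance to the convex set $K$ is a convex function. For $t\le\tau_1$, Jensen's inequality applied to (A.1) therefore gives

$$e^{u(t)}h_t\ \le\ h_T+D\int_t^Tw_s\,q_s\,ds\ \le\ h_T+D\big(e^{u(\tau_1)}-1\big)+D\varepsilon\,e^{u(t)}.$$

This is (4).

**Proof of (5).** If $N=2$, then $q_s=0$ and the first inequality above suffices. Let $N\ge3$ and $M:=e^{8D^2/\sigma^2}$. We claim that

$$D\le h_T+MD\varepsilon.\tag{A.2}$$

This is clear if $h_T\ge D$ or $\varepsilon\ge1$. Otherwise, (4) gives $h_{\tau_1}\le2D$, and every point of $K$ is within $(1+\varepsilon)D\le 2D$ of every mean. So $\|y_{\tau_1}-\mu^{(k)}\|\le4D$ for all $k$. Applying (3) at $\tau_1$ to any third mode yields $2\tilde\sigma_{\tau_1}^2\kappa\le16D^2$. As $\tilde\sigma_{\tau_1}\ge\sigma$, we get $\varepsilon\ge e^{-\kappa}\ge1/M$, which proves (A.2).

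Substitute (A.2) for $D$ in the middle term of (4). Using $u(\tau_1)\le u(t)$, we obtain

$$d_t\le h_t\le\frac{e^{u(\tau_1)}}{\sqrt\gamma}\,d_T\,e^{-u(t)}+(1+M)D\varepsilon.$$

By (2), $e^{u(\tau_1)}\le\tilde\sigma_T/\sigma$. Both coefficients are thus bounded in terms of $R,\sigma,\gamma$, and (5) follows.

**Proof of (6).** For $\theta=\frac{\phi}{2(1+\phi)}$ we have $\mathbb E\,e^{\theta\|x_T\|^2}=(1+\phi)^{\varpi/2}$. Markov's inequality and $\phi-\log(1+\phi)\ge\phi^2/4$ give

$$\mathbb P\big(\|x_T\|^2>\varpi(1+\phi)\big)\le e^{-\varpi(\phi-\log(1+\phi))/2}\le e^{-\varpi\phi^2/8}.$$

Outside this event, $d_T\le\|x_T\|+R\le(1+R)\sqrt{\varpi(1+\phi)}$. Insert this in (5) and enlarge $C$ by the factor $1+R$. ∎

### A.2 Proof of Corollary 4.3

Subtracting (A.1) at $t_0$ from (A.1) at $t\le t_0$ shows that $y_t$ is a weighted average of $y_{t_0}$ and the points $m_s$ with $s\in[t,t_0]$. All of these lie in the closed $\zeta$-neighborhood of $L_{0,0}$. That neighborhood is convex, so it contains $y_t$. ∎

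### A.3 Proof of Proposition 4.4

Let $b:=\sqrt{\gamma/(1-\gamma)}$, so that $1/\tilde\sigma_T<b$, and let $\sigma<\min\{\frac12,\frac1{2b}\}$. By reflection symmetry and uniqueness, $y_t=(0,v_t)$ with $v_T=0$. The squared distance from $y_t$ to the third mean exceeds that to either of the others by $8-6v_t$. Therefore

$$\frac{dv}{du}=3r_3-v,\qquad r_3=\frac1{1+2\exp\big((4-3v_t)/\tilde\sigma_t^2\big)}.$$

The drift is positive at $v=0$ and negative at $v=1$, so $v_t\in[0,1]$ throughout.

Choose $\tau_1\in(0,T)$ with $\tilde\sigma_{\tau_1}=2\sigma$, and let $\kappa=1/(4\sigma^2)>1$. For $t\le\tau_1$ we have $8-6v_t\ge2\ge2\tilde\sigma_t^2\kappa$, which is (3).

Every extension of the segment is horizontal and contains the origin, so $d_T=0$ and $d_0=v_0$. Also $3r_3(s)\ge e^{-4/\tilde\sigma_s^2}$. Take $t=0$ in (A.1), and use (2) to substitute $\lambda=1/\tilde\sigma_s$:

$$v_0=\sigma\int_{1/\tilde\sigma_T}^{1/\sigma}3r_3\,d\lambda\ \ge\ \sigma\int_b^{2b}e^{-4\lambda^2}d\lambda=:c\,\sigma.\qquad∎$$

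### A.4 Proof of Proposition 4.5

We use the standard transport property of the probability flow ODE: if $x_T\sim p_T$, then the solution of (1) has $x_0\sim p_{\rm data}$ (Y. Song et al., 2021). Put $z_t:=\min_k\|y_t-\mu^{(k)}\|/\tilde\sigma_t$.

**The final sample.** Let $a:=\frac{(2+R)^2}{2(1-\gamma)}$ and $A:=4a+2$. If $x_T\sim p_T$, then $z_0$ is stochastically dominated by $\|g\|$ for $g\sim\mathcal N(0,I)$. Since $\mathbb E\,e^{\|g\|^2/4}=2^{\varpi/2}$, the event $z_0^2>A\varpi$ has $p_T$-probability at most $2^{\varpi/2}e^{-A\varpi/4}$.

Because $1-\gamma\le\sigma_T^2\le1$, on the ball $B:=\{\|x\|^2\le\varpi(1+\phi)\}$ we have

$$p_T(x)\ge(2\pi)^{-\varpi/2}e^{-a\varpi}\ge e^{-a\varpi}\,\mathcal N(x;0,I).$$

So for $x_T\sim\mathcal N(0,I)$,

$$\mathbb P\big(x_T\in B,\ z_0^2>A\varpi\big)\le(2/e)^{\varpi/2}\le e^{-\varpi/8}.$$

Together with the tail bound in Appendix A.1, this shows that $x_T\in B$ and $z_0^2\le A\varpi$ with probability at least $1-2e^{-\varpi\phi^2/8}$. We work on this event.

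**The other times.** If $\varepsilon\ge1$, then (7) applies on all of $[0,\tau_1]$, and $d_T\le(1+R)\sqrt{\varpi(1+\phi)}$ finishes the proof.

Suppose $\varepsilon<1$, and let $Z_t:=\sum_k\exp\big(-\|y_t-\mu^{(k)}\|^2/(2\tilde\sigma_t^2)\big)$. From $dy/du=m-y$ and $d\tilde\sigma/du=-\tilde\sigma$ we get

$$\frac{d\log Z}{du}=\frac{\|y-m\|^2-\sum_kr_k\|y-\mu^{(k)}\|^2}{\tilde\sigma^2}\le0,$$

by convexity of the squared norm. (This is the inequality of Li and Yau (1986) for a Gaussian mixture.) Hence, for $t\le\tau_1$,

$$e^{-z_0^2/2}\le Z_0\le Z_t\le(2+Ne^{-\kappa})\,e^{-z_t^2/2}\le3e^{-z_t^2/2},$$

where the third inequality uses (3). By (3), the mean nearest to $y_t$ is $\mu^{(i)}$ or $\mu^{(j)}$. Using (2) and $\tilde\sigma_T\le\gamma^{-1/2}$, we conclude that

$$d_t\le\tilde\sigma_tz_t\le\gamma^{-1/2}\sqrt{(A+2\log3)\,\varpi}\;e^{-u(t)}.\qquad∎$$
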